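# When regression to the mean mimics treatment in disease progression

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a treatment works must often be judged from a few noisy visits per patient. Wang et al. (2019) model such data as a smooth trajectory plus a constant jump at treatment, and ask for a test of whether the jump is real. We study this question when the decision to treat may depend on the patient's trajectory and on earlier measurements. The noise is independent and Gaussian with known variance.

For $N$ patients with Lipschitz trajectories, a fixed number $m\ge2$ of uniformly timed visits, and a small fixed lower bound on the chance of treatment between visits, the minimax error is of order $1/\sqrt{\log N}$. The lower bound uses only straight-line trajectories. When visits lie on a grid of $T$ points, we construct an effective treatment and a useless one whose data have exactly the same distribution, and the minimax error stalls at order $1/T$. Finally, suppose that the whole grid is observed and that the span of the basis contains the constants. Then the effect is identified, whenever some patients are treated between visits, if and only if the span contains no nonconstant nondecreasing *integer* vector.

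## 1 Introduction

Surgery is rarely scheduled at random. It is recommended by a clinician who knows the patient and has seen the latest test results. A poor result is partly bad luck, so the next one tends to be better even if the surgery does nothing. An analysis of clinical records has to separate this regression to the mean both from the treatment effect and from the natural course of the disease.

Wang, Zhang, Deng, Huang and Kidziński [1] describe a patient's measurements by a smooth individual curve plus a jump of common size $\mu$ at the time of treatment. They fit this model with the Coordinatewise-Soft-Impute (CSI) algorithm and prove that it converges. In their simulations, where treatment times are independent of everything else, CSI recovers $\mu$ accurately. They close by asking for a statistical test of whether surgery helps.

We show how far any such method can go once the clinician may use both the patient's condition and the past measurements. All our results assume independent Gaussian noise of known variance. There are three.

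First, for Lipschitz trajectories, a fixed number of uniformly timed visits and an overlap condition, we show that the best worst-case error is of order $1/\sqrt{\log N}$. Halving it requires raising the number of patients to a power. The lower bound uses straight lines, so neither a spline basis nor a rank bound of two avoids it.

Second, for visits on a grid, we construct two models with different effects and identical distributions of the data. On a grid of $T$ points, the effects can differ by order $1/T$ while a constant fraction of patients is treated. They can differ by any amount if that fraction is small enough.

Third, for complete observation of the grid, we determine exactly which bases containing the constants allow such an example. The criterion is arithmetic: the span must contain a nonconstant nondecreasing vector of integers.

Section 2 states the problem and reviews earlier work. Section 3 models the decision to treat and gives an estimator. Section 4 contains the theorems, Section 5 an explicit example with three visits, and Section 6 open questions. Proofs are in Appendix A.

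## 2 Problem statement and related work

Time runs over $[0,1]$. A patient has a random trajectory $y$, visit times $\mathbf t=(t_1<t_2<\cdots)$, at most $m$ in number, and i.i.d. errors $\varepsilon_j\sim\mathcal N(0,\sigma^2)$. These three objects are independent, and $\sigma>0$ is known. The patient is treated at a time $s\in[0,1]\cup\{\infty\}$. We observe $\mathbf t$, $s$ and

$$Y_j=y(t_j)+\mu\,x_j(s)+\varepsilon_j,\qquad x_j(s)=\mathbf 1\{t_j\ge s\}.\tag{2.1}$$

The goal is to estimate $\mu\in\mathbb R$ from $N$ independent, identically distributed patients. We write $G_T=\{\tau_1,\dots,\tau_T\}$, with $\tau_j=j/T$, for the equispaced grid.

### 2.1 Matrix completion model

Following Kidziński and Hastie [2], the authors of [1] place the visits on a grid and collect the trajectories in a matrix $WB'$. The columns of $B$ are basis functions, such as splines. CSI minimizes the squared error in (2.1) plus a nuclear norm penalty on $W$.

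Statistical guarantees for related estimators are known when a large matrix is fully observed. Farias, Li and Peng [3] allow treatment to depend on past outcomes. Armstrong, Weidner and Zeleneev [4] allow weak factors under strict exogeneity. These guarantees concern long panels, whereas here each patient has a bounded number of visits.

### 2.2 Panel models with feedback

Dependence of treatment on past outcomes is called *feedback* in econometrics; Bonhomme [5] gives a recent survey. The resulting bias is classical [6, 7]. Lagged instruments remove it in linear models when a rank condition holds [8]. Another approach assumes that treatment depends only on the recorded history [9, 10].

The closest negative results are those of Chamberlain [11], for individual-specific coefficients, and of Bonhomme, Dano and Graham [12], for binary outcomes. The latter authors also characterize the moment conditions that are robust to unrestricted feedback [13]. Our model is linear, the effect is common to all patients, and the noise law is known. Failure of the rank condition does not settle this case, because Gaussian noise supplies infinitely many further restrictions. We know of no earlier identification criterion or minimax rate for it.

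### 2.3 Deconvolution and balancing

Logarithmic rates are familiar from Gaussian deconvolution [14, 15]. Kotekal and Gao [16] obtain the rate $1/\sqrt{\log N}$ for a Gaussian location when a constant fraction of the observations is shifted. We borrow from their work the device of fitting uniformly over an interval of frequencies and then examining a frequency inversely proportional to the error. Our exact construction uses a randomized sign rule in the spirit of the self-balancing walk [17]. Sums of Gaussian densities along a lattice, which we use in Lemma 2, also appear in the Gaussian fixed point walk [18].

## 3 Modeling the decision to treat

We call a model **non-anticipating** if, for every $u$, the probability $\mathbb P(s\le u\mid y,\mathbf t,\varepsilon)$ depends only on $y$ and on the pairs $(t_j,\varepsilon_j)$ with $t_j<u$. Before treatment, $\varepsilon_j=Y_j-y(t_j)$. The clinician may therefore use the patient's true condition and the chart so far, but no future measurement. This corresponds to the unrestricted feedback of [5, 13].

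The difficulty comes from combining feedback with progression. Suppose there is no feedback, so that $s$ is independent of $\varepsilon$ given $(y,\mathbf t)$. With straight-line trajectories and at least three visits, least squares then has error of order $N^{-1/2}$, provided some patients are treated between visits. If there is feedback but the trajectories are constant, comparing the last visit with the first gives the same rate.

For the minimax problem, every patient has $m\ge2$ visits. They form a uniformly random subset of $G_T$ or, when $T=\infty$, an i.i.d. uniform sample from $[0,1]$. Let $t<t'$ be two of these visits, chosen at random. Let $\mathcal P$ be the class of non-anticipating models in which $y$ is $M$-Lipschitz and the **overlap condition**

$$\mathbb P(t<s\le t')\ge q\tag{3.1}$$

holds. The minimax error, over possibly randomized estimators, is

$$\mathcal R(N,T)=\inf\Big\{r:\ \text{some }\hat\mu\text{ has }\ \sup_{P\in\mathcal P}P(|\hat\mu-\mu|>r)\le\tfrac14\Big\}.$$

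### 3.1 Periodic-Drift-Matching algorithm

Given a candidate effect $\tilde\mu$, we subtract it and estimate the average natural progression in two ways. One is the mean change between two visits. The other uses a periodic function of the change between two close visits. If the candidate is wrong by $\delta$, the first estimate is biased. The second is unaffected at frequency $2\pi/\delta$, so the two disagree.

The algorithm takes an integer $k\ge1$. Put

$$h=\max\{T^{-1},N^{-1/16}\},\qquad \Omega=\min\Big\{\frac{\sqrt{\log N}}{2\sigma k},\ \frac{h^{-2k/(2k+1)}}{M}\Big\},\qquad \kappa_n=2(-1)^{n+1}\frac{\binom{2k}{k-n}}{\binom{2k}{k}}.$$

Let $p_h=\mathbb P(h/2\le t'-t\le h)$, which is known from the design.

> **Algorithm 1: Periodic-Drift-Matching**
>
> 1. For each patient choose two visits $t<t'$ at random. Let $D$ be the later reading minus the earlier one, $X=\mathbf 1\{t<s\le t'\}$, $\ell=t'-t$, and
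> $$w=2t(1-t)\,\frac{1-\ell}{\ell\,p_h}\,\mathbf 1\{h/2\le\ell\le h\}.$$
> 2. Define
> $$F(\tilde\mu,\omega)=\frac1N\sum_{i=1}^N w_i\sum_{n=1}^k\kappa_n e^{\sigma^2n^2\omega^2}\,\frac{\sin\big(n\omega(D_i-\tilde\mu X_i)\big)}{n\omega}.$$
> 3. With bars denoting sample means, define
> $$Q(\tilde\mu)=\sup_{0<\omega\le\Omega}\big|F(\tilde\mu,\omega)-(\bar D-\tilde\mu\bar X)\big|.$$
> 4. Output a point $\hat\mu$ with $Q(\hat\mu)\le\inf Q+1/N$.

## 4 Minimax and identification analysis

The first theorem bounds the best possible error from both sides.

**Theorem 1.** *Fix $m\ge2$, $\sigma,M>0$ and $0<q\le1/48$. There are positive constants $c,C,N_0$, depending only on these, such that for all $N\ge N_0$, $m\le T\le\infty$ and integers $k\ge1$,*

$$c\Big(\frac1{\sqrt{\log N}}+\frac1T\Big)\ \le\ \mathcal R(N,T)\ \le\ C\Big(\frac k{\sqrt{\log N}}+T^{-2k/(2k+1)}\Big).$$

*The lower bound holds even if all trajectories are straight lines. Algorithm 1 attains the upper bound, even without non-anticipation.*

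Taking $k=1$ and $k=\lceil\log T\rceil$ respectively gives

$$\mathcal R(N,T)\asymp\frac1{\sqrt{\log N}}\ \text{ if }T\ge(\log N)^{3/4},\qquad \mathcal R(N,T)\asymp\frac1T\ \text{ if }T\log T\le\sqrt{\log N}.$$

Between these ranges the bounds differ by at most a factor of order $\log\log N$. The term $1/T$ comes from an exact example.

**Theorem 2.** *Let the visits be a random subset of $G_T$ with at most $m$ points and any distribution. Let $f:G_T\to\mathbb Z$ be nondecreasing, with $f(\tau_1)=0$ and $f(\tau_T)=L\ge1$. For every $\delta>0$ there are two non-anticipating models, with effects $\delta$ and $0$, under which $(\mathbf t,s,Y)$ has the same distribution.*

*In both models every trajectory has the form $\alpha$ or $\alpha+\delta f$, with $\alpha\sim\mathcal N(0,\sigma^2)$. The treatment time is independent of the visits, and*

$$\mathbb P(s\le\tau_j)=\frac{f(\tau_j)}{3L}\,e^{-\Gamma(\Gamma+3)/2},\qquad \Gamma=\frac{\delta L\sqrt{m+1}}{\sigma}.$$

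With $f(\tau_j)=j-1$, both models belong to the framework of [1] for any basis spanning the linear functions. The matrix $W$ has rank at most two, and the treatment times are uniform on $\tau_2,\dots,\tau_T$. Taking $m=T$ covers the Bernoulli sampling used there. Every test has power equal to its size on this pair, and CSI has the same output distribution under both models, however it is tuned.

Adding a constant to both effects preserves the equality of distributions. The effects can thus be $\pm\delta/2$, so even the sign of the effect is not determined.

The integrality of $f$ cannot be dropped. Call a vector **progressive** if it is nondecreasing and not constant.

**Theorem 3.** *Suppose every patient is seen at all points of $G_T$. Let $\mathcal V\subseteq\mathbb R^T$ be a subspace containing the constants. Consider the non-anticipating models with $y\in\mathcal V$, $\mathbb E|y|<\infty$, $s\in G_T\cup\{\infty\}$ and $p:=\mathbb P(\tau_1<s\le\tau_T)>0$.*

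*(a) If $\mathcal V$ has no progressive vector, then $\mu$ can be estimated with error $O_P(N^{-1/2})$, uniformly over models with $p$ bounded below.*

*(b) If $\mathcal V$ has a progressive vector, but none in $\mathbb Z^T$, then the distribution of the data determines $\mu$. However, for $N\ge100$, no estimator is within $\sigma/(3\sqrt{(T+1)\log N})$ of $\mu$ with probability at least $3/4$ in all models with $p\ge1/16$.*

*(c) If $\mathcal V$ has a progressive vector in $\mathbb Z^T$, then for every $\delta>0$ two of these models have the same distribution of the data and effects differing by $\delta$.*

A Fourier basis with period $\tau_T-\tau_1$ falls under (a). Spline spaces of degree at least one fall under (c). For $T\ge3$, the span of $1$ and $(e^j)_j$ falls under (b), while the span of $1$ and $(2^j)_j$ falls under (c).

The proofs rest on five lemmas. For the first four, we rescale so that $\sigma=1$ and condition on the visit times. Trajectories have the form $y=\alpha+\beta f$, where $f$ is not constant and $\alpha\sim\mathcal N(0,1)$ is independent of $\beta$. Then $\xi=(\alpha,\varepsilon)$ is a standard Gaussian vector. We write $\varphi$ for the standard Gaussian density in any dimension, and define

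$$A\xi=\alpha\mathbf 1+\varepsilon,\qquad Z(\beta,\xi)=\beta f(\mathbf t)+A\xi,\qquad v_u=\big(1,-\mathbf 1\{t_1<u\},-\mathbf 1\{t_2<u\},\dots\big).$$

Here $Z$ is the vector of untreated readings. Since $Av_u=x(u)$,

$$Z(\beta,\xi)+\delta x(u)=Z(\beta,\xi+\delta v_u).\tag{4.1}$$

In words, a jump at time $u$ looks like a higher baseline preceded by unlucky measurements. The first lemma turns this into a pair of models.

**Lemma 1.** *Let $\pi_0,\pi_1$ be densities for $\beta$ with respect to a common measure, not depending on the visits, and let $\nu$ be a finite measure on $[0,1]$. Let $g_u(\beta,\xi)\ge0$ be measurable, with $g_u/\varphi$ depending only on $\beta$, $\alpha$ and the pairs $(t_j,\varepsilon_j)$ with $t_j<u$. Put $g_u^\delta(\beta,\xi)=g_u(\beta,\xi-\delta v_u)$ and assume*

$$\int g_u\,\nu(du)\le\pi_1\varphi,\qquad\int g^\delta_u\,\nu(du)\le\pi_0\varphi.\tag{4.2}$$

*Then there are non-anticipating models $P_1,P_0$, with effects $\delta,0$ and with $\beta\sim\pi_1,\pi_0$, that have the following properties given the visits. In both, $s$ has $\nu$-density $\iint g_u$ on $[0,1]$. The laws of $(s,Y)$ agree on $\{s<\infty\}$. On $\{s=\infty\}$ their difference is the image under $Z$ of the signed density*

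$$r=(\pi_1-\pi_0)\varphi+\int(g_u^\delta-g_u)\,\nu(du).\tag{4.3}$$

It remains to make the image of $r$ small, or zero. The next lemma shows that a jump of finite size can imitate an infinitesimal shift of a Gaussian, with exponentially small error.

**Lemma 2.** *For $0<d\le1/3$ there is a function $\psi_d\ge0$ on $\mathbb R$ such that $\max\{\psi_d(z),\psi_d(z-d)\}\le3\varphi(z)$, $\int\psi_d\ge1/2$, and*

$$\int\big|\psi_d(z-d)-\psi_d(z)-d\cdot z\varphi(z)\big|\,\mathrm dz\le2e^{-1/(2d^2)}.$$

Averaging such jumps over the treatment time imitates a change in the law of the slope.

**Lemma 3.** *Let $\nu$ be a probability measure on $(0,1]$ with distribution function $f$, and let $0<\delta\le\min\{M,1/(3\sqrt{m+1})\}$. There are non-anticipating models with effects $\delta$ and $0$, and with $|\beta|\le M$, in which $s$ has $\nu$-density at least $1/16$ given the visits. The total variation distance between their laws of $(\mathbf t,s,Y)$ is at most*

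$$\tfrac18\exp\Big(-\frac1{2(m+1)\delta^2}\Big).$$

For exact equality we join the trajectories $\alpha$ and $\alpha+\delta f$ by a chain of $L$ jumps. In a fixed order, the intermediate points would be shifted Gaussians, which no multiple of $\varphi$ dominates. We therefore build the chain from both ends.

Given nonzero vectors $v_1,\dots,v_L$, start at $a_0=b_0=\xi$. Let $\theta(z)=\min\{1,\max\{0,(1-z)/2\}\}$. At step $n$, with probability $\theta\big(\langle v_n,a_{n-1}+b_{n-1}\rangle/(2|v_n|)\big)$, move *forward*, and otherwise move *backward*:

$$\text{forward: }(a_n,b_n)=(a_{n-1}+\delta v_n,\ b_{n-1}),\qquad\text{backward: }(a_n,b_n)=(a_{n-1},\ b_{n-1}-\delta v_n).$$

In either case

$$a_n-b_n=\delta(v_1+\dots+v_n).\tag{4.4}$$

**Lemma 4.** *If $\delta\sum_n|v_n|\le\Gamma$, then every $a_n$ and every $b_n$ has density at most $e^{\Gamma(\Gamma+3)/2}\varphi$.*

The last lemma shows that Algorithm 1 nearly fits at the true effect.

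**Lemma 5.** *In the setting of Theorem 1, with any treatment rule and $N\ge2^{16}$,*

$$\mathbb E\,Q(\mu)\le C\big(h^{2k/(2k+1)}+kN^{-1/8}\sqrt{\log N}\big),$$

*where $C$ depends only on $\sigma$ and $M$.*

## 5 An example with three visits

The constants in Theorem 2 are not optimized. With three visits, a direct construction hides an effect as large as the noise while nearly half of the patients are treated.

Take $T=m=3$ and $\sigma=1$, and let $\rho(z)=e^{-\delta(z+\delta)}\mathbf 1\{z>-\delta\}\in[0,1]$. Each model below mixes three straight lines in proportion to the listed weights. Patients who are not selected remain untreated.

| Trajectory | Weight | Model with effect $\delta$ | Model with no effect |
|---|---|---|---|
| $(0,0,0)$ | $1$ | $s=\tau_2$ if $\varepsilon_1>0$, else $\tau_3$ | absent |
| $\delta(0,1,2)$ | $1$ | absent | $s=\tau_3$ if $\varepsilon_1>0$, else $\tau_2$ |
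| $\delta(1,1,1)$ | $e^{\delta^2/2}$ | $s=\tau_3$ with probability $\rho(\varepsilon_1)$ | $s=\tau_2$ with probability $\rho(\varepsilon_1)$ |
| $\delta(-1,0,1)$ | $e^{\delta^2/2}$ | $s=\tau_2$ with probability $\rho(-\varepsilon_1)$ | $s=\tau_3$ with probability $\rho(-\varepsilon_1)$ |

Both rules use only the trajectory and the first reading. Let $\mathcal N_\pm(x)$ be the law of $\delta x+\varepsilon$ restricted to $\pm\varepsilon_1>0$. We have

$$e^{\delta^2/2}\rho(z)\varphi(z)=\varphi(z+\delta)\mathbf 1\{z>-\delta\}.$$

So the untreated readings of the patients selected in the third row have weighted law $\mathcal N_+(0,1,1)$. For the fourth row the law is $\mathcal N_-(0,0,1)$. Adding the effect where it applies, both models give

$$\mathcal N_+(0,1,1)+\mathcal N_-(0,1,2)\ \text{ on }\{s=\tau_2\},\qquad\mathcal N_-(0,0,1)+\mathcal N_+(0,1,2)\ \text{ on }\{s=\tau_3\}.$$

The untreated patients also have the same law in both models, so the data are identically distributed. The treated fraction is $2/(1+2e^{\delta^2/2})$, about $47\%$ at $\delta=1$.

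## 6 Conclusion and future work

When treatment may respond to both the patient's condition and past measurements, no method estimates the effect in the spline model of [1] at a polynomial rate uniformly over treatment rules. On a grid, no method is consistent under all such rules. These are worst-case statements. They do not conflict with the convergence theorem or the simulations of [1], and particular treatment rules allow faster rates. They do show that a test of surgery with the usual $N^{-1/2}$ resolution needs a further assumption, for instance on how surgery is assigned.

Three questions remain open. We have not closed the $\log\log N$ gap in the intermediate range of Theorem 1, or found the sharp dependence on $m$. We have not determined the rate in Theorem 3(b), which may depend on how well $\mathcal V$ is approximated by rational subspaces. Finally, Algorithm 1 and the identification in Theorem 3(b) use the known noise law, and it would be useful to know what survives when that law must be estimated.

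## A Proofs

### Proof of Lemma 1

In $P_1$, draw $s$ with conditional $\nu$-density $g_u/(\pi_1\varphi)$, and put the remaining mass at $\infty$. In $P_0$, use $g_u^\delta/(\pi_0\varphi)$. Both rules are valid by (4.2). The first is non-anticipating by assumption. So is the second, because $v_u$ vanishes on the coordinates $\varepsilon_j$ with $t_j\ge u$.

On $\{s=u\}$, the pair $(\beta,\xi)$ has density $g_u$ under $P_1$. Hence $(\beta,\xi+\delta v_u)$ has density $g_u^\delta$, which is the density of $(\beta,\xi)$ under $P_0$. By (4.1), the laws of $Y$ agree there.

On $\{s=\infty\}$ we have $Y=Z(\beta,\xi)$ in both models. The two densities of $(\beta,\xi)$ are $\pi_1\varphi-\int g_u\,d\nu$ and $\pi_0\varphi-\int g_u^\delta\,d\nu$, and their difference is $r$. ∎

### Proof of Lemma 2

For $x\ge0$ let

$$S(x)=d\sum_{n\ge0}(x+nd)\varphi(x+nd),\qquad\text{so that}\qquad S(x)-S(x+d)=d\cdot x\varphi(x).$$

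Let $\bar\Phi$ be the Gaussian tail function. Since $\varphi$ decreases on $[0,\infty)$, comparing each term with an integral over an adjacent interval gives

$$\varphi(x)-d\,\bar\Phi(x)\le S(x)\le d\cdot x\varphi(x)+\varphi(x)+d\,\bar\Phi(x).$$

Using $\bar\Phi\le\sqrt{\pi/2}\,\varphi$ on $[0,\infty)$ and $d\le1/3$, we get

$$0.58\,\varphi(x)\le S(x)\le(1.42+d\cdot x)\varphi(x).$$

Put $x(z)=\max\{|z|,|z+d|\}$, $\tilde\psi(z)=S(x(z))$ and $\psi_d(z)=\tilde\psi(z)\mathbf 1\{x(z)\le1/d\}$. Then $\psi_d(z)\le3\min\{\varphi(z),\varphi(z+d)\}$, which is the first claim. Also

$$\int\psi_d=2\int_{d/2}^{1/d}S\ge1.16\int_{1/6}^3\varphi\ge\tfrac12 .$$

Let $e(z)=\tilde\psi(z-d)-\tilde\psi(z)-d\cdot z\varphi(z)$. The recursion for $S$ gives $e(z)=0$ for $|z|\ge d/2$. For $|z|<d/2$,

$$e(z)=S(d-z)-S(d+z)-d\cdot z\varphi(z)=d\sum_{n\in\mathbb Z}\varphi'(z+nd).$$

Poisson summation gives $d\sum_n\varphi(z+nd)=\sum_ne^{-2\pi^2n^2/d^2}e^{2\pi inz/d}$. Differentiating this identity,

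$$\int|e|\le4\pi\sum_{n\ge1}ne^{-2\pi^2n^2/d^2}\le0.1\,e^{-1/(2d^2)}.$$

Since $\bar\Phi(1/d)\le d\,\varphi(1/d)$, the truncation adds at most

$$2\int(\tilde\psi-\psi_d)=4\int_{1/d}^\infty S\le9.68\,d\,\varphi(1/d)\le1.3\,e^{-1/(2d^2)}.\qquad∎$$

### Proof of Lemma 3

On $[-M,M]$ let

$$H(\beta)=\frac{M-|\beta|}{M^2},\qquad\pi_1=\frac1{2M},\qquad\pi_0=\pi_1-\frac\delta8H'.$$

All three are probability densities. As $\delta\le M$, we have $\pi_0,\pi_1\ge3/(8M)\ge3H/8$.

Put $d_u=\delta|v_u|\le\delta\sqrt{m+1}\le1/3$ and $z_u=\langle v_u,\xi\rangle/|v_u|$, and define

$$g_u(\beta,\xi)=\frac18H(\beta)\,\varphi(\xi)\,\frac{\psi_{d_u}(z_u)}{\varphi(z_u)}.$$

The ratio $g_u/\varphi$ involves only $\beta$, $\alpha$ and the visits before $u$. The factor $\varphi(\xi)/\varphi(z_u)$ is the Gaussian density on $v_u^\perp$. Hence $g_u^\delta$ is obtained from $g_u$ by replacing $\psi_{d_u}(z_u)$ with $\psi_{d_u}(z_u-d_u)$. Lemma 2 gives (4.2) and $\iint g_u\ge1/16$, so Lemma 1 applies.

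We have $d_uz_u\varphi(\xi)=-\delta\,\partial_{v_u}\varphi(\xi)$. With $\bar v=\int v_u\,\nu(du)$, Lemma 2 therefore gives

$$r=\frac\delta8(\partial_\beta-\partial_{\bar v})(H\varphi)+r_1,\qquad\|r_1\|_1\le\frac14e^{-1/(2(m+1)\delta^2)}.$$

Now $A\bar v=\int x(u)\,\nu(du)=f(\mathbf t)$, so $(\partial_\beta-\partial_{\bar v})Z=0$. Integrating by parts against a smooth test function of $Z$ shows that the first term has image zero. There are no boundary terms, because $H(\pm M)=0$. The total variation distance is thus at most $\|r_1\|_1/2$ for every set of visits. ∎

### Proof of Lemma 4

Fix $n$, and write $d=\delta|v_n|$ and $e=v_n/|v_n|$. By (4.4), the number $\gamma=\langle e,a_{n-1}-b_{n-1}\rangle/2$ is deterministic, and $\gamma+d/2\le\Gamma/2$. The probability of a forward move is $\theta(\langle e,a_{n-1}\rangle-\gamma)$.

Suppose $a_{n-1}$ has density at most $K\varphi$. At a point $a$, with $z=\langle e,a\rangle-\gamma$, the density of $a_n$ is at most

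$$K\varphi(a)\Big[1-\theta(z)+\theta(z-d)\exp\big(d(\langle e,a\rangle-d/2)\big)\Big].$$

If $\theta(z-d)>0$, then $z<1+d$, and so $\langle e,a\rangle-d/2\le1+\Gamma/2$. Also $\theta(z-d)-\theta(z)\le d/2$. The bracket is therefore at most

$$d/2+\exp\big(d(1+\Gamma/2)\big)\le\exp\big(d(\Gamma+3)/2\big).$$

Multiplying over the steps proves the bound for $a_n$. Since $\theta(-z)=1-\theta(z)$, the process $(-b_n,-a_n)$ has the same law as $(a_n,b_n)$. This gives the bound for $b_n$. ∎

### Proof of Lemma 5

Write $\Delta=y(t')-y(t)$ and $R=D-\mu X$. Then $|\Delta|\le M\ell$. Whatever the treatment rule, $R-\Delta\sim\mathcal N(0,2\sigma^2)$ is independent of $(y,t,t')$.

We have $1/T\le h\le1/2$. In continuous time, $\ell$ has density at least $1$ on $[0,1/2]$. On the grid, $[h/2,h]$ contains at least $hT/4$ lags, each of probability at least $1/T$. In both cases $p_h\ge h/4$. Hence $0\le w\le4/h^2$ and $\mathbb E[w\ell]\le1/2$.

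*The weights.* Given $\ell$, the event $\{t<u\le t'\}$ has probability at most $\ell/(1-\ell)$, with equality when $\ell<u\le1-\ell$. On this event, if $\ell\le h$, then $|2t(1-t)-2u(1-u)|\le2h$. Moreover $2u(1-u)\le2h$ when $u$ is within $h$ of an endpoint. It follows that for all $u\in[0,1]$,

$$\big|\mathbb E[w\mathbf 1\{t<u\le t'\}]-2u(1-u)\big|\le2h.$$

In continuous time, $\mathbb P(t<u\le t')=2u(1-u)$. On the grid this probability is $2j(T-j)/(T(T-1))$, where $j$ counts the grid points below $u$. That is within $3/T$ of $2u(1-u)$. Since $\Delta=\int y'(u)\mathbf 1\{t<u\le t'\}\,du$ and $y$ is independent of the visits,

$$|\mathbb E[w\Delta]-\mathbb E\Delta|\le5Mh.\tag{A.1}$$

*The bias.* The binomial expansion of $\sin^{2k}$ gives

$$\sum_{n=1}^k\kappa_n\cos nx=1-\frac{4^k}{\binom{2k}k}\sin^{2k}(x/2).$$

So $\Pi(x)=\sum_n\kappa_n\sin(nx)/n$ satisfies $|\Pi(x)-x|\le|x|^{2k+1}$. Averaging over the noise gives $\mathbb EF(\mu,\omega)=\mathbb E[w\,\Pi(\omega\Delta)/\omega]$. Therefore, for $\omega\le\Omega$,

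$$|\mathbb EF(\mu,\omega)-\mathbb E[w\Delta]|\le M(\Omega Mh)^{2k}\le Mh^{2k/(2k+1)}.\tag{A.2}$$

*The fluctuation.* Let $J(\zeta)=N^{-1}\sum_iw_i\sin(\zeta R_i)-\mathbb E[w\sin(\zeta R)]$. As $J(0)=0$,

$$\sup_{0<\zeta\le k\Omega}\frac{|J(\zeta)|}\zeta\le|J'(0)|+\int_0^{k\Omega}|J''|.$$

By Cauchy–Schwarz, the right side has expectation at most

$$\frac4{h^2\sqrt N}\Big(\sqrt{\mathbb ER^2}+k\Omega\sqrt{\mathbb ER^4}\Big)\le CN^{-3/8}\sqrt{\log N}.$$

Since $|\kappa_n|\le2$ and $e^{\sigma^2k^2\Omega^2}\le N^{1/4}$,

$$\mathbb E\sup_{0<\omega\le\Omega}|F(\mu,\omega)-\mathbb EF(\mu,\omega)|\le CkN^{-1/8}\sqrt{\log N}.\tag{A.3}$$

Finally, $\mathbb E|\bar D-\mu\bar X-\mathbb E\Delta|\le CN^{-1/2}$. Adding this to (A.1)–(A.3) proves the lemma. ∎

### Proof of Theorem 2

Take $\sigma=1$. List the jumps of $f$ with multiplicity as $s_1\le\dots\le s_L$, so that $f(\mathbf t)=\sum_nx(s_n)$. Run the chain of Lemma 4 with the vectors $v_{s_1},\dots,v_{s_L}$, whose lengths are at most $\sqrt{m+1}$. Put $K=e^{\Gamma(\Gamma+3)/2}$ and $\eta=1/(3LK)$. Let $\beta\in\{0,\delta\}$, with

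$$\pi_1(0)=\pi_0(\delta)=\frac{1+\eta}2,\qquad\pi_1(\delta)=\pi_0(0)=\frac{1-\eta}2\ge\frac13.$$

Define

- $g_n(0,\cdot)$ as $\eta$ times the density of $a_{n-1}$ on the event that step $n$ is forward;
- $g_n(\delta,\cdot)$ as $\eta$ times the density of $b_n$ on the event that step $n$ is backward.

Their translates $g_n^\delta$ by $\delta v_{s_n}$ are $\eta$ times the densities of $a_n$ and $b_{n-1}$, respectively, on the same events. We apply Lemma 1 with counting measure on $G_T$, assigning to time $u$ the sum of the $g_n$ with $s_n=u$.

The first $n$ steps neither read nor change the coordinates $\varepsilon_j$ with $t_j\ge s_n$. Hence $g_n/\varphi$ depends only on $\beta$, $\alpha$ and the visits before $s_n$. By Lemma 4, both $\sum_ng_n$ and $\sum_ng_n^\delta$ are at most $L\eta K\varphi=\varphi/3$. This gives (4.2). Each $g_n$ has total mass $\eta$ for every set of visits, which gives the stated law of $s$.

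The sums in (4.3) telescope:

$$\sum_n(g_n^\delta-g_n)(0,\cdot)=\eta\,[\operatorname{law}(a_L)-\varphi],\qquad\sum_n(g_n^\delta-g_n)(\delta,\cdot)=\eta\,[\varphi-\operatorname{law}(b_L)].$$

Thus $r(0,\cdot)=\eta\operatorname{law}(a_L)$ and $r(\delta,\cdot)=-\eta\operatorname{law}(b_L)$. By (4.4),

$$Z(0,a_L)=Ab_L+\delta\sum_nx(s_n)=Z(\delta,b_L).$$

The image of $r$ under $Z$ is therefore zero, and the two laws coincide. ∎

### Proof of Theorem 1

*Lower bound.* Suppose two models in $\mathcal P$ have effects differing by $\delta$, and their $N$-sample laws are at total variation distance less than $1/2$. Then $\mathcal R(N,T)\ge\delta/2$. Indeed, a more accurate estimator would give two disjoint events, each of probability at least $3/4$ under its own model. Note also that $\mathbb E(t'-t)\ge1/3$ for every $T$.

Apply Lemma 3, rescaled by $\sigma$, with $\nu$ equal to Lebesgue measure and

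$$\delta=\min\Big\{M,\ \frac\sigma{\sqrt{2(m+1)\log N}}\Big\}.$$

This is allowed for $N\ge100$. The trajectories are straight lines with slope at most $M$ in absolute value. The overlap in (3.1) is at least $\mathbb E(t'-t)/16\ge1/48$. The distance between the $N$-sample laws is at most $N\cdot\frac1{8N}=\frac18$. This gives the first term.

For finite $T$, apply Theorem 2 with $f(t)=Tt-1$ and

$$\delta=\frac1T\min\Big\{M,\ \frac\sigma{2\sqrt{m+1}}\Big\}.$$

The slopes are $0$ and $\delta T\le M$, and $\Gamma\le1/2$. The overlap is at least $e^{-7/8}/9>1/48$, and the two laws are equal. This gives the second term.

*Upper bound.* Suppose that $|\hat\mu-\mu|\ge2\pi/\Omega$, and put $\omega=2\pi/|\hat\mu-\mu|\le\Omega$. Every number $n\omega(\hat\mu-\mu)X_i$ is a multiple of $2\pi$, so $F(\hat\mu,\omega)=F(\mu,\omega)$. Hence

$$\bar X\,|\hat\mu-\mu|\le Q(\hat\mu)+Q(\mu)\le2Q(\mu)+1/N.$$

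By Chebyshev's inequality, $\bar X\ge q/2$ with probability at least $1-4/(Nq)$, which is at least $7/8$ for large $N$. By Markov's inequality, $Q(\mu)\le8\,\mathbb EQ(\mu)$ with probability at least $7/8$. So with probability at least $3/4$,

$$|\hat\mu-\mu|\le\frac{2\pi}\Omega+\frac2q\Big(16\,\mathbb EQ(\mu)+\frac1N\Big).$$

The result follows from Lemma 5, the definition of $\Omega$, and the inequality $h^{2k/(2k+1)}\le T^{-2k/(2k+1)}+N^{-1/24}$. ∎

### Proof of Theorem 3

(a) The convex hull of $x(\tau_2),\dots,x(\tau_T)$ is compact and consists of progressive vectors, so it is disjoint from $\mathcal V$. By separation there is $z\perp\mathcal V$ with $\langle z,x(\tau_j)\rangle\ge1$ for $j\ge2$. Also $\langle z,x(\tau_1)\rangle=\langle z,x(\infty)\rangle=0$. Summing over patients, set

$$\hat\mu=\frac{\sum_i\langle z,Y_i\rangle}{\sum_i\langle z,x(s_i)\rangle}=\mu+\frac{\sum_i\langle z,\varepsilon_i\rangle}{\sum_i\langle z,x(s_i)\rangle}.$$

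The last numerator is $\mathcal N(0,N\sigma^2|z|^2)$. The denominator is at least $Np/2$ with probability at least $1-4/(Np)$.

(b) Suppose two models give the same law of $(s,Y)$, with $\mu_1-\mu_0=\delta\ne0$. Let $\chi_0,\chi_1$ be their characteristic functions of $y$. For $\zeta\in(2\pi/\delta)\mathbb Z^T$,

$$e^{i\langle\zeta,\,Y-\mu_0x(s)\rangle}=e^{i\langle\zeta,\,Y-\mu_1x(s)\rangle}.$$

Taking expectations and cancelling the Gaussian factor gives $\chi_0(\zeta)=\chi_1(\zeta)$. Both functions are continuous and invariant under translation by $\mathcal V^\perp$. They therefore agree on the closure of $\Lambda=(2\pi/\delta)\mathbb Z^T+\mathcal V^\perp$.

We use Kronecker's theorem in the following form [19]. For a subgroup $\Lambda\subseteq\mathbb R^T$, let $\Lambda^*=\{a:\langle\zeta,a\rangle\in2\pi\mathbb Z\text{ for all }\zeta\in\Lambda\}$. Then the closure of $\Lambda$ is $\Lambda^{**}$.

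Here $\Lambda^*=\mathcal V\cap\delta\mathbb Z^T$. So the closure contains $\mathcal U^\perp$, where $\mathcal U=\operatorname{span}(\mathcal V\cap\mathbb Z^T)$. Differentiating $\chi_0=\chi_1$ at zero along $\mathcal U^\perp$ gives $\mathbb E_0y-\mathbb E_1y\in\mathcal U$. Equality of the means of $Y$ gives

$$\mathbb E_0y-\mathbb E_1y=\delta\,\mathbb E\,x(s).$$

Thus $\mathcal U$ contains $\mathbb E\,x(s)$, which is progressive because $p>0$. The polyhedron

$$\{f\in\mathcal U:\ f_1\le\dots\le f_T,\ f_T-f_1\ge1\}$$

is then nonempty. It is defined by rational data, so it has a rational point. Clearing denominators gives a progressive vector in $\mathcal V\cap\mathbb Z^T$, a contradiction.

For the lower bound, normalize a progressive $f\in\mathcal V$ so that $f_1=0$ and $f_T=1$. It is the distribution function of a probability measure $\nu$ on $\{\tau_2,\dots,\tau_T\}$. Apply Lemma 3, rescaled by $\sigma$, with $m=T$ and $M=\delta=\sigma/\sqrt{2(T+1)\log N}$. Both models have $y\in\mathcal V$ and $p\ge1/16$, and their $N$-sample laws are within $1/8$ in total variation. As in the proof of Theorem 1, no error below $\delta/2$ can be guaranteed.

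(c) Subtract the first entry from the progressive integer vector and apply Theorem 2. ∎
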